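# Leader-Follower Linear-Quadratic Stochastic Graphon Games with an Uninformed Leader

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies leader-follower linear-quadratic stochastic graphon games in which the followers know the model and the leader does not. The game is played once, and the leader sees the population only through one weighted average. The followers' coefficients may depend on time and on the follower, and their control weights may be indefinite. Under uniform bounds and Riccati solvability conditions, we construct randomized feedback strategies that do not depend on the unknown model, admit exactly one Nash response, and come arbitrarily close to the Stackelberg value of an informed leader.

Two cases are covered. In the first, the average reacts to news about the leader's last actions, and the optimal control is a uniformly continuous function of the linear response of the population. In the second, the leader has noiseless dynamics and a known strongly convex cost, and some late action, once announced, changes the initial velocity of the average but hardly changes the observed path until that action begins. In this case the graphon, the coefficients and the initial states may all be unknown. In a formation model, such actions exist at every accuracy exactly when infinitely many eigenspaces of the graphon are not orthogonal to the constants. The guarantees extend to every sufficiently accurate open-loop Nash equilibrium of a large finite network. Counterexamples show that, for bounded Lipschitz strategies, anticipation by the followers cannot be dispensed with and is not sufficient on its own.

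## 1 Introduction

*Mean-field games* [11, 13] describe large populations whose members interact through a common average. *Graphon mean field games* [4] replace this average by a network aggregate. Their *linear-quadratic* (LQ) theory is developed in [2, 18], among others.

In a Stackelberg game, a leader commits to a strategy and the followers respond. The stochastic LQ theory goes back to Yong [19], and mean-field versions include [17]. Chen and Shi [5, 6] introduced a leader into LQ graphon games. In [6] they allow general diffusion terms and indefinite control weights. They construct an equilibrium when the coefficients are the same for all followers and the leader's weight is an eigenfunction of the graphon. They list follower-dependent coefficients and partial observation as open directions.

The leader of [5, 6] computes its control from the model. A real leader rarely knows the network, let alone the dynamics and preferences of every follower. Unknown graphons can be learned from many simulated episodes [20], and an unknown follower can be learned in repeated play [9]. A single play presents two further obstacles. First, an experiment may reveal the relevant feature of the network only after the decision that needed it. Second, the followers anticipate what the leader will infer, and this anticipation changes the data. Bernanke and Woodford [3] showed that such circularity can destroy existence or uniqueness of equilibrium. Uniqueness matters because the leader cannot count on its preferred equilibrium being played [14].

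This paper shows that anticipation can be used to overcome the first obstacle, and that the circularity can be controlled. The leader commits to experiments whose outcomes determine its last actions. The followers know the model, so they foresee these outcomes. During a short initial phase, the leader tosses public coins that slightly change the probability of each experiment. The reaction of the average to the tosses reveals the outcomes in advance. With high probability, no experiment is then carried out.

The path observed by the leader is an affine function of its control. We call the constant part the *free motion* and the linear part the *response*. All positive results assume bounded, time-Lipschitz data and bounded solutions of two Riccati equations. The contributions are as follows.

(1) Suppose that the average reacts to news about the leader's last actions, uniformly over a class of models, and that the optimal control is a uniformly continuous function of the response. Then one strategy is $\eta$-optimal on the whole class, and its equilibrium is unique even with arbitrary public sunspots (Theorem 4.2). No eigenfunction condition is used.

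(2) Suppose that the leader is noiseless, has a known strongly convex cost, and has a late action that is *quiet* in the sense of Definition 4.3. Then the same conclusion holds with the free motion unknown as well (Theorem 4.3). In a version of the formation model of [6], quiet actions exist at every accuracy exactly when the spectral measure of the graphon at the constant function has infinite support (Proposition 6.2).

(3) On large finite networks, these guarantees hold in every sufficiently accurate open-loop Nash equilibrium, and such equilibria exist (Theorem 5.1).

(4) Without anticipation, the loss can stay positive (Proposition 7.1). With anticipation alone, there are two constant graphons on which every bounded Lipschitz strategy based on coin tosses loses at least $1/8$ in some equilibrium (Theorem 7.1).

The results are qualitative: no rate in $\eta$ is claimed.

Several ingredients have antecedents. Splitting a decision into many small pieces to force uniqueness is the idea of virtual implementation [1, 8]. Eliciting forecasts about rarely taken actions is studied in [7]. Those works use individual reports and individual payments, whereas the leader here has only a common control and an observed average. The random sign in Proposition 4.3 plays the role of the dither in extremum seeking [12]. Lemma 4.1 uses decoupling fields, as in [15]. Theorem 7.1 combines public randomization [10] with comparison of least fixed points [16].

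Section 2 gives two preliminary lemmas, and Section 3 formulates the problem. Section 4 solves the limiting problem, and Section 5 treats finite networks. Sections 6 and 7 contain special cases and counterexamples. Section 8 concludes.

## 2 Preliminaries

### 2.1 A maximum principle for martingales

**Lemma 2.1.** Let $U$ be a bounded càdlàg martingale on $[s,s']$ for a filtration $(\mathcal G_t)$. Put $\operatorname{osc}U=\sup_tU_t-\inf_tU_t$, and let $d$ be $\mathcal G_s$-measurable. If $|U_{s'}|\le d+\operatorname{osc}U$ a.s., then $|U_s|\le d$ a.s.

*Proof.* Suppose that $E_0=\{U_s>d+2\varepsilon\}$ has positive probability for some $\varepsilon>0$. Set $\sigma_0=s$ and
$$\sigma_{j+1}=\inf\{t>\sigma_j:|U_t-U_{\sigma_j}|\ge\varepsilon\}\wedge s',\qquad E_{j+1}=E_j\cap\{U_{\sigma_{j+1}}\ge U_{\sigma_j}\}.$$
By optional stopping and induction, every $E_j$ has positive probability. On $E_j$, each step that ends before $s'$ raises $U$ by at least $\varepsilon$. Since $U$ is bounded, $\sigma_j=s'$ on $E_j$ for large $j$. On this event the path stays in $[U_s-\varepsilon,U_{s'}+\varepsilon]$. The hypothesis then gives $U_{s'}\le d+U_{s'}-U_s+2\varepsilon$, which contradicts the definition of $E_0$. The same argument applies to $-U$. ∎

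### 2.2 Finite-dimensional approximation

**Lemma 2.2.** Let $\mathcal C$ be a compact metric space, and let $\mathcal Q\subset C(\mathcal C)$ separate its points. Let $\psi$ be a continuous map from $\mathcal C$ to a Hilbert space with a dense subspace $\mathcal D$. For every $\eta>0$ there are $\theta_1,\dots,\theta_n\in\mathcal Q$, $e_1,\dots,e_d\in\mathcal D$ and a bounded Lipschitz map $f:\mathbb R^n\to\mathbb R^d$ such that $\|\psi-\sum_pf_p(\theta)e_p\|\le\eta$ on $\mathcal C$.

*Proof.* The compact set $\psi(\mathcal C)$ is within $\eta/2$ of its projection onto a finite-dimensional subspace of $\mathcal D$. By the Stone-Weierstrass theorem, the coordinates of this projection are uniform limits of polynomials in members of $\mathcal Q$. Cut the polynomials off outside a large ball. ∎

## 3 Problem formulation

### 3.1 Notation

The horizon $T$ and all dimensions are fixed. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ or $L^2(\Omega\times[0,T])$, and put
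$$\|Y\|_*^2=\mathbb E\sup_t|Y_t|^2,\qquad\langle\phi,Y\rangle=\int_0^T\phi_t^\top Y_t\,dt.$$
Generic constants $K$ never depend on the model or on the filtration.

The leader has a Brownian motion $W^l$ and finitely many *coins*. These are independent variables, each uniform on a finite set and each tossed publicly at a fixed time in $(0,T)$. They are independent of $W^l$. A *sign* is a coin with values $\pm1$.

A filtration $\mathbb G$ satisfying the usual conditions is *admissible* if $W^l$ and the tossed coins are adapted to it and, for every $t$, the later coins and later increments of $W^l$ are jointly independent of $\mathcal G_t$. It may carry any other public randomness. We write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal G_t]$.

Let $\mathcal U^l$ be the space of square-integrable controls adapted to $W^l$. A bounded progressive process is *simple* if, for some $t_1>0$, it vanishes on $[0,t_1]$ and depends only on the coins and increments of $W^l$ after $t_1$. The simple elements of $\mathcal U^l$ are dense in $\mathcal U^l$.

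### 3.2 Problem formulation

The index set $I$ is $[0,1]$ or $\{1,\dots,N\}$, with the uniform probability $du$. For a graphon $G:I^2\to[0,1]$ and a weight $w$, put
$$GX^u=\int_IG(u,v)X^v\,dv,\qquad M=\int_Iw^uX^u\,du.$$
The leader's control is $\beta$, and the *environment* of follower $u$ is $e^u=(GX^u,X^l,\beta)$. The states have deterministic initial values and satisfy
$$\begin{cases}dX^u_t=\big(A^u_tX^u_t+B^u_t\alpha^u_t+b^u_t(e^u_t)\big)dt+\big(C^u_tX^u_t+D^u_t\alpha^u_t+\sigma^u_t(e^u_t)\big)dW^u_t,\\ dX^l_t=b^l_t(X^l_t,\beta_t,M_t)\,dt+\sigma^l_t(X^l_t,\beta_t,M_t)\,dW^l_t.\end{cases}\tag{3.1}$$
With the index $u$ suppressed, the costs are
$$J^u=\mathbb E\Big[\int_0^T\Big(\tfrac12X^\top QX+\tfrac12\alpha^\top R\alpha+X^\top q(e)+\alpha^\top r(e)+c(e)\Big)dt+\tfrac12X_T^\top HX_T+X_T^\top g(e_T)+\bar c(e_T)\Big],$$
$$J^l=\mathbb E\Big[\int_0^Th^l_t(X^l_t,\beta_t,M_t)\,dt+g^l(X^l_T,M_T)\Big].$$
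The maps $b,\sigma,q,r,g,b^l,\sigma^l$ are affine, and $c,\bar c,h^l,g^l$ are polynomials of degree at most two. Terminal terms do not involve $\beta$. The matrices $Q,R,H$ are symmetric and may be indefinite. This contains the LQ structure of [6].

A *model* $\mathfrak m$ consists of $I,G,w$, the initial states and all these coefficients.

**Assumption 3.1.** The data are deterministic, measurable in $u$, bounded by $K_0$, and $K_0$-Lipschitz in $t$.

In the limiting problem, each $W^u$ is independent of $\mathbb G$, and follower $u$ observes $\mathbb G$ and $W^u$. The aggregates are computed from the conditional means $m^u_t=\mathbb E_tX^u_t$. On a rich Fubini extension these are the actual aggregates, by the conditional exact law of large numbers [6, Section 3]. Each follower takes its environment as given.

**Definition 3.1.** Let $Y=(X^l,M)$. A *strategy* of the leader is a bounded nonanticipative rule $\beta_t=\Sigma_t(Y)$, which may also depend on the coins and on $W^l$, such that
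$$|\Sigma_t(Y)-\Sigma_t(Y')|\le K\sup_{s\le t}|Y_s-Y'_s|.$$

The leader announces $\Sigma$ knowing only a class $\mathfrak M$ that contains the true model. The followers know $\Sigma$ and $\mathfrak m$, and they play a Nash equilibrium.

## 4 Solution of the limiting problem

### 4.1 The followers' problem

**Assumption 4.1.** For every $u$, the Riccati equation
$$\dot P+PA+A^\top P+C^\top PC+Q-\Theta^\top\hat R\Theta=0,\qquad P_T=H,$$
where $\hat R=R+D^\top PD$ and $\Theta=-\hat R^{-1}(B^\top P+D^\top PC)$, has a solution with $|P|\le K_0$ and $\hat R\ge1/K_0$.

Consider any filtration in which $W^u$ is a Brownian motion, and any adapted square-integrable environment $e$. Let $\varphi$ and a martingale $\mathcal N$ solve
$$d\varphi=-\big[(A+B\Theta)^\top\varphi+Pb(e)+(C+D\Theta)^\top P\sigma(e)+\Theta^\top r(e)+q(e)\big]dt+d\mathcal N,\qquad\varphi_T=g(e_T).\tag{4.1}$$
Let $\zeta\,dt$ be the covariation of $\mathcal N$ with $W^u$, and set
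$$v=\alpha-\Theta X+\hat R^{-1}\big(B^\top\varphi+D^\top P\sigma(e)+r(e)\big).$$
Itô's formula for $\frac12X^\top PX+\varphi^\top X$ gives
$$J^u(\alpha;e)=\text{const}(e)+\mathbb E\int_0^T\Big[\tfrac12v^\top\hat Rv+\zeta^\top(CX+D\alpha)\Big]dt.\tag{4.2}$$
For fixed $e$, the map $\alpha\mapsto v$ is an affine bijection, Lipschitz in both directions.

In the limiting problem $\zeta=0$, so the unique best response is $v=0$. Take conditional means in (3.1), and put $\mathbf x=(m,X^l)$ with $m_t\in L^2(I)$. The Nash equilibria for a given process $\beta$ are then the solutions of
$$\begin{cases}d\mathbf x=(\mathbf A^{11}\mathbf x+\mathbf A^{12}\varphi+\mathbf B^1\beta+\mathbf f^1)\,dt+(0,\sigma^l)\,dW^l,\\ d\varphi=(\mathbf A^{21}\mathbf x+\mathbf A^{22}\varphi+\mathbf B^2\beta+\mathbf f^2)\,dt+d\mathcal N,\qquad\varphi_T=\mathbf H\mathbf x_T+\mathbf f^3.\end{cases}\tag{4.3}$$
The bold coefficients are read off from (3.1) and (4.1). They are deterministic, bounded and Lipschitz in time.

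**Assumption 4.2.** The operator equation
$$\dot\Pi+\Pi\mathbf A^{11}+\Pi\mathbf A^{12}\Pi-\mathbf A^{22}\Pi-\mathbf A^{21}=0,\qquad\Pi_T=\mathbf H,$$
has a solution on $[0,T]$ with norm at most $K_0$.

This plays the role of the nonsymmetric Riccati condition in [6]. Let $\mathfrak M_0$ be the class of models satisfying Assumptions 3.1, 4.1 and 4.2 with a fixed $K_0$.

**Proposition 4.1 (Reduced system).** Let $\mathfrak m\in\mathfrak M_0$. For every admissible filtration and every adapted square-integrable $\beta$, system (4.3) has a unique solution, and
$$d\mathbf x_t=\Big(\mathbf a_t+\mathbf A_t\mathbf x_t+\mathbf B^1_t\beta_t+\mathbb E_t\int_t^T\mathbf K(t,s)\beta_s\,ds\Big)dt+(0,\sigma^l_t)\,dW^l_t.\tag{4.4}$$
Here $\mathbf a,\mathbf A,\mathbf K$ are deterministic, and they are bounded and Lipschitz in the time variables, uniformly on $\mathfrak M_0$. If adapted errors are added to the drifts, the diffusion and the terminal condition of (4.3), then $\mathbf x$ changes in $\|\cdot\|_*$ by at most $K$ times their $L^2$ norms.

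*Proof.* The substitution $\psi=\varphi-\Pi\mathbf x$ turns the backward equation into
$$d\psi=\big[(\mathbf A^{22}-\Pi\mathbf A^{12})\psi+(\mathbf B^2-\Pi\mathbf B^1)\beta+\mathbf f^2-\Pi\mathbf f^1\big]dt+d\mathcal N',\qquad\psi_T=\mathbf f^3,$$
with $\mathcal N'$ a martingale. Let $\mathbf U$ be the evolution operator of $\mathbf A^{22}-\Pi\mathbf A^{12}$. Variation of constants determines $\psi$ and gives (4.4) with
$$\mathbf A=\mathbf A^{11}+\mathbf A^{12}\Pi,\qquad\mathbf K(t,s)=-\mathbf A^{12}_t\mathbf U(t,s)(\mathbf B^2_s-\Pi_s\mathbf B^1_s).$$
The same substitution and the usual linear SDE estimate give the last assertion. ∎

Write the resulting observation as $Y[\beta]=Y^\circ+\mathcal L\beta$, where $Y^\circ$ is the *free motion* and the linear map $\mathcal L$ is the *response*. Let $J^l(\beta)$ be the corresponding cost. The value of the informed leader, as in [6], is
$$V(\mathfrak m)=\inf_{\beta\in\mathcal U^l}J^l(\beta).$$

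We write $Y^{\tau,\mathbf z}[\beta]$ when (4.4) starts at time $\tau$ from a $\mathcal G_\tau$-measurable state $\mathbf z$, and $\mathcal L^\tau$ for its linear part. This system can be solved separately on disjoint events of $\mathcal G_\tau$. Hence its estimates also hold conditionally on $\mathcal G_\tau$.

Let $M^1$ be the first coordinate of $M$, and let $k(t,s)$ be the component of $\mathbf K(t,s)$ that enters $\dot M^1$. Define
$$\ell(\beta)=\int_0^Tk(0,s)\beta_s\,ds.$$
This is the change in the initial velocity of $M^1$ caused by anticipating $\beta$.

**Proposition 4.2 (Short-time expansion).** Start (4.4) at a time $s<\tau$ from $\mathbf z$, with $|\mathbf z-\mathbf x_0|\le1$. If $\beta$ vanishes before $\tau$, then
$$\dot M^1_t=c_0+\mathbb E_t\ell(\beta)+\rho_t(\beta),\qquad s\le t<\tau,\tag{4.5}$$
where $c_0$ does not depend on $t$ or $\beta$. The variables $\rho_t(\beta)$ and $\mathbf x_\tau-\mathbf z$ have norm at most $K\sqr\tau(1+\|\beta\|)$, and they are $K\tau$-Lipschitz in $\beta$. If $\sigma^l\equiv0$, they are a.s. bounded by $K\tau(1+\|\beta\|_\infty)$.

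*Proof.* The SDE estimate on $[s,\tau]$ gives the assertions for $\mathbf x_t-\mathbf z$. The $M^1$-component of (4.4) has no diffusion. In its drift, replace $\mathbf x_t$ by $\mathbf z$ and $(\mathbf a_t,\mathbf A_t,k(t,\cdot))$ by their values at $t=0$. The error is $\rho_t(\beta)$. ∎

### 4.2 The leader's problem

The Nash equilibria under a strategy $\Sigma$ are the solutions of $\beta=\Sigma(Y[\beta])$.

**Definition 4.1.** A strategy is *stable* on $\mathfrak M$ if, for every $\mathfrak m\in\mathfrak M$ and every admissible filtration, it has an equilibrium $\hat\beta$, and
$$\beta=\Sigma(Y[\beta]+\mathcal E)\quad\Longrightarrow\quad\|\beta-\hat\beta\|\le K\|\mathcal E\|_*$$
for all continuous adapted $\mathcal E$. The constant may depend on $\Sigma$.

Taking $\mathcal E=0$ shows that the equilibrium is unique. The equilibrium for the filtration generated by $W^l$ and the coins remains an equilibrium in every admissible filtration. Thus $\hat\beta$ does not depend on sunspots.

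The building blocks of our strategies are experiments, which may be very expensive.

**Definition 4.2.** An *audit* on $\mathfrak M$ is a strategy with two properties.

(1) On some initial interval it vanishes, and it never uses the coins, the increments of $W^l$ or the values of $Y$ from that interval.

(2) It is stable with $Y^{\tau,\mathbf z}$ in place of $Y$, uniformly for all small $\tau$ and all square-integrable $\mathbf z$. If $\sigma^l\equiv0$ throughout $\mathfrak M$, this is required only for $|\mathbf z-\mathbf x_0|\le1$.

Denote its equilibrium by $\beta^{\mathbf z}$. The audit *reports* a function $\theta:\mathfrak M\to\mathbb R$ if $|\mathbb E\ell(\beta^{\mathbf x_0})-\theta(\mathfrak m)|\le1$ for all $\mathfrak m$ and all small $\tau$.

A change of $\mathbf z$ is an additive perturbation of the observation, so $\beta^{\mathbf z}$ is Lipschitz in $\mathbf z$. By uniqueness, $\beta^{\mathbf x_0}$ is independent of $\mathcal G_\tau$.

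Let $0<T'<T$. Take a bounded deterministic $\gamma$ supported in $[T',T]$, and simple processes $\beta^0,\phi$ with $\phi$ vanishing after $T'$. We call
$$\ell(\gamma)\qquad\text{and}\qquad\ell(\gamma)\,\mathbb E\langle\phi,\mathcal L\beta^0\rangle$$
*basic quantities*.

**Proposition 4.3 (Audits of the response).** For every basic quantity $\vartheta$ and every $a\in\mathbb R$, there is an audit on $\mathfrak M_0$ such that $|\mathbb E_\tau\ell(\beta^{\mathbf z})-a\vartheta|\le1$ a.s. whenever $|\mathbf z-\mathbf x_0|\le2$.

*Proof.* For $\vartheta=\ell(\gamma)$, play $a\gamma$.

For the second kind, toss a new sign $\varsigma$ at a small time $t_*$, before everything on which $\beta^0$ and $\phi$ depend. With $\chi$ the truncation at $\pm\nu^{-2}$, play
$$\beta=\varsigma\Big(\frac a\nu\beta^0+\nu\chi(Z)\gamma\Big),\qquad Z=\langle\phi,Y\rangle.$$
For small $\nu$ the equilibrium equation is a contraction, whatever $\mathbf z$ and $\mathcal E$ are. So this strategy is an audit.

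In equilibrium, $\mathbb E_\tau Z^2\le K\nu^{-2}$, where $K$ may depend on $a$. Therefore
$$\nu\,\mathbb E_\tau|Z-\chi(Z)|\le\nu^3\,\mathbb E_\tau Z^2\le K\nu.$$
Since $\mathcal L^\tau(\varsigma\beta^0)=\varsigma\mathcal L^{t_*}\beta^0$, we have
$$\nu\varsigma Z=a\langle\phi,\mathcal L^{t_*}\beta^0\rangle+\nu\varsigma\big\langle\phi,Y^{\tau,\mathbf z}[\nu\varsigma\chi(Z)\gamma]\big\rangle.$$
The last term has conditional $L^2$ norm at most $K\nu$, and $\|\mathcal L^{t_*}\beta^0-\mathcal L\beta^0\|\le Kt_*$. Hence
$$\mathbb E_\tau\ell(\beta)=\nu\,\ell(\gamma)\,\mathbb E_\tau[\varsigma\chi(Z)]=a\vartheta+O(\nu+t_*).$$
Choose $\nu$ and $t_*$ small. ∎

We next describe how the leader reads $n$ reported quantities in advance. Divide $[0,2nLh]$ into $L$ blocks $[s_{i-1},s_i]$, each made of $n$ windows of length $2h$. A sign $\xi_{ij}$ is tossed at the midpoint $t_{ij}$ of window $j$ of block $i$. For a process $U$ and a constant $\Lambda$, put
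$$\Delta_{ij}U=\frac1h\int_{t_{ij}}^{t_{ij}+h}(U_t-U_{t-h})\,dt,\qquad\Xi_j=\frac\Lambda L\sum_{i=1}^L\xi_{ij}.$$
The quantity $\Delta_{ij}\dot M^1$ is a second difference of $M^1$ divided by $h$, so the leader observes it.

In the following lemma, $y_i$ is the decision based on block $i$, and $U$ is the anticipation that contaminates the reading.

**Lemma 4.1 (Reading under anticipation).** Let $f:\mathbb R^n\to\mathbb R^d$ be bounded and $K_f$-Lipschitz. Let $\Psi:\mathbb R^d\times\mathbb R^n\to\mathbb R$ be bounded, with
$$|\Psi(x,z)-\Psi(x',z')|\le K_1|x-x'|+\frac{K_1}a|z-z'|.\tag{4.6}$$
Take $\Lambda=4\sqrt n\,K_1K_f$ and $\theta\in\mathbb R^n$. For any errors $\epsilon_i\in L^2(\mathcal G_{s_i})$, the system
$$y_i=f\Big(\theta+\epsilon_i+\frac L\Lambda\big(\xi_{ij}\Delta_{ij}U\big)_{j\le n}\Big),\qquad U_t=\mathbb E_t\Psi(\bar y,\Xi),\qquad\bar y=\frac1L\sum_{i=1}^Ly_i,\tag{4.7}$$
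has a unique solution. It is Lipschitz in $\epsilon$ in $L^2$, with a constant independent of $h$. If $\epsilon=0$, then $|y_i-f(\theta)|\le\sqrt n\,\Lambda/a$ a.s. for every $i$.

*Proof.* Write $\xi_i=(\xi_{ij})_{j\le n}$. For bounded $\mathcal G_{s_i}$-measurable $(x,z)$, consider the equations for $y_{i+1},\dots,y_L$ with terminal variable
$$\Psi\Big(x+\frac1L\sum_{p>i}y_p,\ z+\frac\Lambda L\sum_{p>i}\xi_p\Big).$$
We prove by backward induction that these equations have a unique solution, that it is $L^2$-Lipschitz in $(x,z,\epsilon)$, and that $u_i(x,z):=U_{s_i}$ satisfies (4.6) almost surely for fixed $\epsilon$. This is clear for $i=L$.

Assume it for $i$, and let $(x,z)$ be $\mathcal G_{s_{i-1}}$-measurable. On block $i$ we must have
$$U_t=\mathbb E_t\,u_i\Big(x+\frac{y_i}L,\ z+\frac\Lambda L\xi_i\Big).$$
For any martingale $U$ we have $\|\Delta_{ij}U\|\le\|U_{s_i}\|$. So the equation for $y_i$ is an $L^2$ contraction with constant $\sqrt n\,K_1K_f/\Lambda=1/4$. This gives existence, uniqueness and Lipschitz dependence.

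Now take two data $(x,z)$ and $(x',z')$, and let $d_0$ be the right side of (4.6). With oscillations taken over block $i$,
$$|U_{s_i}-U'_{s_i}|\le d_0+\frac{K_1}L|y_i-y_i'|\le d_0+\frac14\operatorname{osc}(U-U').$$
Lemma 2.1 yields $|U_{s_{i-1}}-U'_{s_{i-1}}|\le d_0$. Thus the constants in (4.6) do not grow, and the induction is complete.

Finally let $\epsilon=0$. For deterministic $(x,z)$, the equations can be solved in the filtration of the later signs, so $u_i(x,z)$ is deterministic. By (4.6), the same deterministic function gives $u_i$ at random arguments. Let $x=L^{-1}\sum_{p<i}y_p$, $z=\Lambda L^{-1}\sum_{p<i}\xi_p$, and $d_i=\|y_i-f(\theta)\|_\infty$. Comparing $U_t$ with the $\mathcal G_{s_{i-1}}$-measurable variable $u_i(x+f(\theta)/L,z)$ gives, on block $i$,
$$\operatorname{osc}U\le\frac{2K_1}L\Big(d_i+\frac{\sqrt n\,\Lambda}a\Big).$$
By (4.7), $d_i\le\frac12(d_i+\sqrt n\,\Lambda/a)$. ∎

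**Theorem 4.1 (Implementation).** Let $F(\theta)=\sum_{p\le d}f_p(\theta)\beta^p$, where $f:\mathbb R^n\to\mathbb R^d$ is bounded and Lipschitz and the $\beta^p$ are simple. For every $\eta>0$ there is $a>0$, depending only on $K_0,F,\eta$, with the following property.

Let $\mathfrak M\subset\mathfrak M_0$ and $\theta:\mathfrak M\to\mathbb R^n$. Suppose that each of the functions $\pm a\theta_j$ is reported by an audit. Then some strategy is stable on $\mathfrak M$ and satisfies
$$\|\hat\beta-F(\theta(\mathfrak m))\|\le\eta\qquad\text{for all }\mathfrak m\in\mathfrak M.$$

*Proof.* *Step 1: the strategy.* The parameters are chosen in the order $\Lambda,a,L,h$, with $a$ an integer multiple of $n\Lambda$. The leader plays zero until $\tau=(2nL+1)h$, and computes
$$y_i=f\Big(\frac L\Lambda\big(\xi_{ij}\Delta_{ij}\dot M^1\big)_{j\le n}\Big).$$
At time $\tau$ it tosses a coin. With probability $|\Xi_j|/a$ it runs the audit that reports $\operatorname{sgn}(\Xi_j)\,a\theta_j$. With the remaining probability it plays $\sum_p\bar y_p\beta^p$, where $\bar y_p$ is the $p$-th coordinate of $\bar y$. This defines a strategy $\Sigma$, bounded by a constant $K_2$ that is independent of $L$ and $h$.

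*Step 2: what the followers anticipate.* Let $\mathcal B(y,\mathbf z)$ be the control equal to $\sum_p\bar y_p\beta^p$ on the main branch, and to the equilibrium $\beta^{\mathbf z}$ of the selected audit on the other branches. Put $c_p=\mathbb E\ell(\beta^p)$. For $t\le s_L$,
$$\mathbb E_t\ell(\mathcal B(y,\mathbf x_0))=\mathbb E_t\big[\theta\cdot\Xi+\Psi(\bar y,\Xi)\big],$$
where
$$\Psi(x,z)=\Big(1-\frac1a\sum_j|z_j|\Big)c\cdot x+\frac1a\sum_j\big(z_j^+o_j^++z_j^-o_j^-\big).$$
The numbers $o_j^\pm\in[-1,1]$ are the reporting errors of the audits. On the set $\{|x|\le\sup|f|,\ \max_j|z_j|\le\Lambda\}$, the function $\Psi$ satisfies (4.6) with $K_1$ depending only on $K_0$ and $F$. Extend $\Psi$ by projecting onto this set, and fix $\Lambda$ as in Lemma 4.1.

*Step 3: existence and uniqueness.* Let $\mathcal X$ be the complete metric space of controls that are bounded by $K_2$ and vanish before $\tau$. For $\beta\in\mathcal X$, let $\mathbf z(\beta)$ be the state at time $\tau$. Define
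$$\epsilon_{ij}(\beta)=\frac L\Lambda\,\xi_{ij}\Delta_{ij}\Big(\rho(\beta)+\mathbb E_\cdot\,\ell\big(\mathcal B(0,\mathbf z(\beta))-\mathcal B(0,\mathbf x_0)\big)\Big).$$
By Proposition 4.2, $\epsilon(\beta)$ has norm at most $K\sqrt\tau$ and is $K\tau$-Lipschitz, with $K$ independent of $h$. In the noiseless case, $|\mathbf z(\beta)-\mathbf x_0|\le1$ for small $h$, as Definition 4.2 requires.

Let $y[\epsilon]$ solve (4.7). For small $h$, the map
$$\mathcal T\beta=\mathcal B\big(y[\epsilon(\beta)],\mathbf z(\beta)\big)$$
is a contraction of $\mathcal X$.

By uniqueness within each audit, $\beta$ is an equilibrium exactly when $\beta=\mathcal B(y,\mathbf z(\beta))$ with $y$ computed as in Step 1. Note that $\Delta_{ij}(\theta\cdot\mathbb E_\cdot\Xi)=\theta_j\xi_{ij}\Lambda/L$. Together with (4.5) and Step 2, this shows that, for $\beta$ of this form, the equations of Step 1 are (4.7) with $\epsilon=\epsilon(\beta)$. Hence the unique fixed point $\hat\beta$ of $\mathcal T$ is the unique equilibrium.

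*Step 4: stability.* Suppose $\beta=\Sigma(Y[\beta]+\mathcal E)$, and let $y$ be computed from the perturbed observation. Stability of the audits, applied on each branch, gives $\|\beta-\mathcal B(y,\mathbf z(\beta))\|\le K\|\mathcal E\|_*$. Consequently $y$ solves (4.7) with an error within $K\|\mathcal E\|_*$ of $\epsilon(\beta)$, where $K$ now depends on $h$. By Lemma 4.1, $\|\beta-\mathcal T\beta\|\le K\|\mathcal E\|_*$. Stability follows because $\mathcal T$ is a contraction.

*Step 5: accuracy.* An audit is run with probability at most $n\Lambda/(a\sqrt L)\le L^{-1/2}$. By Lemma 4.1,
$$\|\hat\beta-F(\theta)\|\le K/a+K_aL^{-1/4}+K_{a,L}\sqrt h.$$
Here $K$ depends only on $K_0$ and $F$, while the other two constants also depend on the audits. Choose $a$, then $L$, then $h$. ∎

The audits of Proposition 4.3 work because the response can be amplified until it dominates the effect of the late action. The free motion cannot be amplified. To measure it, we need a late action whose anticipation hardly disturbs the measurement.

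Let $\sigma^l\equiv0$, and let $\gamma$ be deterministic and supported in $[T',T]$. For $0\le s\le t\le T'$, put $\mathcal R^\gamma(s,t)=(\mathcal L^s\gamma)_t$. This is the effect on $Y_t$ of announcing $\gamma$ at time $s$. For $Z\in L^2(\mathcal G_{T'})$ and $t\le T'$, equation (4.4) gives
$$\mathcal L^\tau(Z\gamma)_t=\mathcal R^\gamma(\tau,t)\,\mathbb E_\tau Z+\int_{(\tau,t]}\mathcal R^\gamma(s,t)\,d(\mathbb E_sZ),$$
and therefore
$$\mathbb E_\tau|\mathcal L^\tau(Z\gamma)_t|^2\le\sup|\mathcal R^\gamma|^2\,\mathbb E_\tau Z^2.\tag{4.8}$$

**Definition 4.3.** The action $\gamma$ is *$(T',\varepsilon)$-quiet* if $\ell(\gamma)=1$ and $\sup|\mathcal R^\gamma|\le\varepsilon$. Let $\mathfrak M(T',\varepsilon,\bar K)$ be the class of models in $\mathfrak M_0$ with $\sigma^l\equiv0$ that have such an action of norm at most $\bar K$.

The quiet action depends on the model, and the leader does not know it.

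**Proposition 4.4 (Audits of the free motion).** Let $\beta^0,\phi$ be simple and deterministic, with $\phi$ vanishing after $T'$ and $|\ell(\beta^0)|\le1/2$ on $\mathfrak M_0$. Put $\theta=\langle\phi,Y[\beta^0]\rangle$. For every $a\in\mathbb R$ there is $\varepsilon>0$ such that, for every $\bar K$, some audit on $\mathfrak M(T',\varepsilon,\bar K)$ reports $a\theta$.

*Proof.* *Step 1: basic quantities locate a quiet action.* Regard $\ell$ and $\gamma\mapsto\mathcal R^\gamma$ as operators on $L^2(T',T)$. Their kernels are uniformly bounded and Lipschitz. So the pairs arising from the class have compact closure $\mathcal C$ in operator norm. At each point of $\mathcal C$ we have $\ell\ne0$, and some $\gamma$ satisfies
$$|\ell(\gamma)-1|<2\varepsilon,\qquad\sup|\mathcal R^\gamma|<2\varepsilon.$$
These conditions are open in $\mathcal C$ and convex in $\gamma$. A partition of unity therefore gives a continuous choice of $\gamma$.

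Let $\varsigma$ be a sign tossed at time $s$, and let $\phi'$ be deterministic and supported in $(s,T')$. Then
$$\mathbb E\langle\varsigma\phi',\mathcal L(\varsigma\gamma)\rangle=\int_s^{T'}\phi_t'^\top\mathcal R^\gamma(s,t)\,dt.$$
Hence basic quantities separate the points of $\mathcal C$. Lemma 2.2 provides basic quantities $\vartheta=(\vartheta_1,\dots,\vartheta_n)$, a radius $\delta>0$, and a bounded Lipschitz map $\Gamma$ into a finite-dimensional space of bounded actions, such that in every model of the class
$$|x-\vartheta|\le\delta\quad\Longrightarrow\quad|\ell(\Gamma(x))-1|\le3\varepsilon,\quad\sup|\mathcal R^{\Gamma(x)}|\le3\varepsilon.\tag{4.9}$$

*Step 2: the audit.* Choose a large $a'$ and then a small $\tau'$. Play zero until $\tau'$. Toss signs $\xi_1,\dots,\xi_n$ at the midpoints of $n$ disjoint windows in $(\tau'/2,\tau')$. With $\Delta_j$ defined as before for window $j$, record
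$$\hat\vartheta_j=\xi_j\Delta_j\dot M^1/a'.$$
At time $\tau'$ select a branch. For each $j$, with probability $1/(2n)$, run the audit of Proposition 4.3 for $2na'\xi_j\vartheta_j$. With probability $1/2$, play
$$\beta=\beta^0+2aZ\,\Gamma(\hat\vartheta),\qquad Z=\chi(\langle\phi,Y\rangle),\tag{4.10}$$
where $\chi$ is the truncation at $\pm\sup_{\mathfrak m}|\theta|$.

*Step 3: an almost sure bound.* Start at $\tau<\tau'/2$ from a state within distance $1$ of $\mathbf x_0$. By Proposition 4.2, the state $\mathbf z'$ at $\tau'$ is within distance $2$ of $\mathbf x_0$.

Consider a control that equals, on the first $n$ branches, the audit equilibria from such a state, and on the last branch obeys the bound of (4.10). By Proposition 4.3, for $t<\tau'$,
$$\Big|\mathbb E_t\ell(\beta)-a'\sum_j\vartheta_j\,\mathbb E_t\xi_j\Big|\le K_3\quad\text{a.s.},$$
with $K_3$ independent of $a'$. For small $\tau'$, (4.5) then gives $|\hat\vartheta_j-\vartheta_j|\le(2K_3+1)/a'$. For large $a'$ we obtain
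$$|\hat\vartheta-\vartheta|\le\delta\quad\text{a.s.}\tag{4.11}$$

*Step 4: stability.* Let $\beta$ vanish before $\tau'$ and obey the bound of the strategy. Compute $\mathbf z'$ and $\hat\vartheta$ from $\beta$, and let $\tilde\vartheta$ be the projection of $\hat\vartheta$ onto the ball (4.11). Define $\mathcal T'\beta$ as the audit equilibrium from $\mathbf z'$ on the first $n$ branches, and as the solution of (4.10) from $\mathbf z'$, with $\tilde\vartheta$ in place of $\hat\vartheta$, on the last branch.

By (4.8) and (4.9), the equation for $Z$ is a contraction once $6|a|\varepsilon\int_0^T|\phi_t|dt\le1/2$. So $\mathcal T'$ is well defined. Its Lipschitz constant is at most $K/a'+K_{a'}\tau'\le1/2$. Its fixed point satisfies (4.11), so the projection is inactive and the fixed point is an equilibrium.

Now let $\beta$ solve the equilibrium equation with observation error $\mathcal E$. Replacing $\beta$ on the first $n$ branches by the exact audit equilibria changes it by at most $K\|\mathcal E\|_*$, and Step 3 applies to the modified control. Hence the reading actually used is within $K\|\mathcal E\|_*$ of $\tilde\vartheta$ in $L^2$. It follows that $\|\beta-\mathcal T'\beta\|\le K\|\mathcal E\|_*$, which proves stability.

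*Step 5: the reported value.* Start from $\mathbf x_0$. By (4.8), $\|Z-\theta\|\le K|a|\varepsilon+K_{a'}\tau'$, where $K$ depends only on $K_0,\phi,\beta^0$. Since $\mathbb E\xi_j=0$, the first $n$ branches contribute at most $1/2$ to $|\mathbb E\ell(\beta)|$. Therefore
$$|\mathbb E\ell(\beta)-a\theta|\le\tfrac12+\tfrac14+K(|a|+a^2)\varepsilon+K_{a'}\tau'\le1$$
for small $\varepsilon$ and $\tau'$. The conditions on $\varepsilon$ do not involve $\bar K$. ∎

### 4.3 Stackelberg-Nash equilibrium

We call a strategy *$\eta$-optimal* on $\mathfrak M$ if it is stable on $\mathfrak M$ and, in every model of the class,
$$\|\hat\beta-\beta^*_{\mathfrak m}\|\le\eta,\qquad|J^l(\hat\beta)-V(\mathfrak m)|\le\eta,$$
where $\beta^*_{\mathfrak m}$ is an optimal control of the informed leader.

**Assumption 4.3 (Foresight).** For every $T'<T$, $\ \inf_{\mathfrak m\in\mathfrak M}\int_{T'}^T|k(0,s)|^2ds>0$.

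**Assumption 4.4 (The response determines the optimum).** Each $\mathfrak m\in\mathfrak M$ has an optimal control $\beta^*_{\mathfrak m}$. Whenever $\mathcal L_{\mathfrak m_i}-\mathcal L_{\mathfrak m'_i}\to0$ in the weak operator topology of maps from $\mathcal U^l$ to $L^2$, we have $\|\beta^*_{\mathfrak m_i}-\beta^*_{\mathfrak m'_i}\|\to0$.

**Theorem 4.2 (Unknown response).** If $\mathfrak M\subset\mathfrak M_0$ satisfies Assumptions 4.3 and 4.4, then for every $\eta>0$ some strategy is $\eta$-optimal on $\mathfrak M$.

*Proof.* Let $\mathcal C$ be the closure of the set of pairs $(k(0,\cdot),\mathcal L)$, with the uniform topology in the first component and the weak operator topology in the second. It is compact and metrizable. By Assumption 4.4, $\beta^*$ extends continuously to $\mathcal C$.

The quantities $\ell(\gamma)$ distinguish different first components. Two different responses are distinguished by some $\mathbb E\langle\phi,\mathcal L\beta^0\rangle$, with $\beta^0,\phi$ simple and $\phi$ vanishing after some $T'<T$. By Assumption 4.3, each point of $\mathcal C$ has a bounded $\gamma$ on $[T',T]$ with $\ell(\gamma)\neq0$. So the basic quantities separate the points of $\mathcal C$.

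Lemma 2.2 approximates $\beta^*$ uniformly by some $F(\theta)$, with $\theta$ a vector of basic quantities. Proposition 4.3 supplies the audits required by Theorem 4.1. Finally, $J^l$ is Lipschitz on bounded sets of controls, uniformly on $\mathfrak M_0$. ∎

**Assumption 4.5 (Noiseless leader).** The leader has $\sigma^l\equiv0$. The functions $h^l,g^l$ are fixed and known, and $g^l$ and $h^l_t-|\beta|^2/K_0$ are convex.

**Lemma 4.2.** On the models of $\mathfrak M_0$ satisfying Assumption 4.5, the optimal control is unique and deterministic. The pairs $(Y^\circ,\mathcal L)$, with $\mathcal L$ acting from $L^2(0,T)$ to $C[0,T]$, have compact closure in norm. The optimal control is a continuous function on this closure.

*Proof.* We have $\mathbb EY[\beta]=Y[\mathbb E\beta]$, so Jensen's inequality reduces the problem to deterministic controls. The minimizer of a uniformly convex quadratic functional depends continuously on its coefficients. By (4.4), the functions $Y^\circ$ are uniformly bounded and Lipschitz. The kernels of $\mathcal L$ are uniformly bounded and Lipschitz on each of the triangles $\{s<t\}$ and $\{s>t\}$. The Arzelà-Ascoli theorem gives compactness. ∎

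**Theorem 4.3 (Unknown response and free motion).** Fix $K_0$, a cost as in Assumption 4.5, and $\eta>0$. There are $T'<T$ and $\varepsilon>0$ such that, for every $\bar K$, some strategy is $\eta$-optimal on the class of all models in $\mathfrak M(T',\varepsilon,\bar K)$ with this cost.

*Proof.* The quantities $\langle\phi,Y[\beta^0]\rangle$ of Proposition 4.4 separate the points of the compact set in Lemma 4.2. Lemma 2.2 approximates $\beta^*$ by $F(\theta)$ with finitely many of them, and this fixes $T'$. Theorem 4.1 then fixes $a$, and Proposition 4.4 fixes $\varepsilon$. None of these choices involves $\bar K$. Apply Theorem 4.1 with the audits of Proposition 4.4. ∎

## 5 Propagation of chaos

### 5.1 Finite-player game

Let $I=\{1,\dots,N\}$, and compute the aggregates in (3.1) from the actual states. The leader applies its strategy to
$$Y^N=\Big(X^l,\ \frac1N\sum_iw^iX^i\Big).$$
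Each follower chooses a square-integrable control process adapted to all the Brownian motions and coins.

A profile is a *$\delta$-Nash equilibrium* if no follower can gain more than $\delta$ by changing its process. During a deviation, the other followers' control processes are fixed, and the leader's strategy keeps reacting to $Y^N$. Let $J^{N,l}$ be the leader's cost, and let $\hat\beta$ be the equilibrium of the limiting problem on the same network.

### 5.2 Propagation of chaos

**Theorem 5.1.** Let $\Sigma$ be stable on $\mathfrak M\subset\mathfrak M_0$. There are $K$ and $N_0$, depending on $\Sigma$, such that the following hold for every model in $\mathfrak M$ with $N\ge N_0$ followers.

(1) A $K/N$-Nash equilibrium exists.

(2) For $\delta\le1$, every $\delta$-Nash equilibrium satisfies
$$\|\beta-\hat\beta\|+\|Y^N-Y[\hat\beta]\|_*+|J^{N,l}-J^l(\hat\beta)|\le K\sqrt{\delta+1/N}.$$

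In particular, the strategies of Theorems 4.2 and 4.3 give $|J^{N,l}-V(\mathfrak m)|\le\eta+K\sqrt{\delta+1/N}$. No convergence of the graphs is assumed.

### 5.3 Proof of the propagation of chaos

We measure an environment by the norm $\|GX^i\|_*+\|X^l\|_*+\|\beta\|$.

*Step 1: the influence of one follower.* Suppose that follower $i$ changes its control by $\gamma$. Apply the SDE estimate to each state, average the resulting norms over the followers, and use the Lipschitz property of $\Sigma$ and Gronwall's inequality. Every environment then changes by at most $K\|\gamma\|/N$.

*Step 2: existence.* Let each follower use its optimal control process $\hat\alpha^i$ from the limiting problem, whose environment is $\hat e^i$. The limiting states are conditionally independent given $W^l$ and the coins. Their averages are therefore within $KN^{-1/2}$ of the conditional means. Gronwall's inequality gives $\|e^i-\hat e^i\|\le KN^{-1/2}$.

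The cost is a quadratic polynomial in $(\alpha,e)$. By (4.2) for $\hat e^i$ and Step 1, a deviation $\gamma$ changes it by at least
$$K^{-1}\|\gamma\|^2-KN^{-1/2}\|\gamma\|-KN^{-1}\|\gamma\|(1+\|\gamma\|).$$
For large $N$ this is at least $-K/N$, which proves (1).

*Step 3: own noise carries little information.* Fix a $\delta$-Nash equilibrium, and put
$$S=1+\|X^l\|_*^2+\frac1N\sum_i\big(\|X^i\|_*^2+\|\alpha^i\|^2\big),\qquad\varepsilon^2=\delta+S/N.$$
Define $\varphi^i,\zeta^i,v^i$ from the actual environment $e^i$, as in Section 4.1. Let $\pi_i$ be the orthogonal projection of $L^2(\Omega)$ onto the stochastic integrals against $W^i$.

Equation (4.1) is linear with deterministic coefficients. So $\|\zeta^i\|^2$ is at most a constant times $\int_0^T\|\pi_ie^i_t\|^2dt$ plus the corresponding terminal term. The ranges of the $\pi_i$ are orthogonal, and hence
$$\sum_i\|\pi_iGX^i_t\|^2\le\frac1N\sum_{i,j}\|\pi_iX^j_t\|^2\le S.$$
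Bessel's inequality treats $X^l$ and $\beta$ in the same way. Thus $N^{-1}\sum_i\|\zeta^i\|^2\le KS/N$.

*Step 4: followers are close to their feedback rules.* Let follower $i$ deviate to the control for which $v=0$ in the frozen environment $e^i$. This deviation has norm at most $K\|v^i\|$. By (4.2) and Step 1,
$$\delta\ge\frac{\|v^i\|^2}{2K_0}-K\|v^i\|\Big(\|\zeta^i\|+\frac{\sqrt S+\|v^i\|}N\Big).$$
For large $N$, it follows that $N^{-1}\sum_i\|v^i\|^2\le K\varepsilon^2$.

*Step 5: comparison with the limit.* Let $Z^i$ start from zero, have drift $(A^i+B^i\Theta^i)Z^i$, and have the same stochastic integral term as $X^i$. These processes are pairwise orthogonal. By Doob's inequality, their graphon averages and their weighted average have squared $\|\cdot\|_*$ norm at most $KS/N$.

Put $m^i=X^i-Z^i$. Then $(m,X^l,\varphi)$ solves (4.3), in the admissible filtration of the finite game, with errors of norm at most $K\varepsilon$. Proposition 4.1 gives
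$$\|Y^N-Y[\beta]\|_*\le K\varepsilon,\qquad\|e^i\|\le K(1+\varepsilon).$$
With Step 4, the second bound yields $S\le K(1+\delta+S/N)$. So $S\le K$ for large $N$. Finally $\beta=\Sigma(Y^N)$, and stability with $\mathcal E=Y^N-Y[\beta]$ proves (2). ∎

## 6 Special cases

### 6.1 Populations initially at rest

**Proposition 6.1.** Suppose that $\mathfrak M\subset\mathfrak M_0$ satisfies Assumptions 4.3 and 4.5, and that all its models have the same free motion. Then an $\eta$-optimal strategy exists for every $\eta>0$.

*Proof.* By Lemma 4.2, weak convergence of responses implies norm convergence on deterministic controls. This gives Assumption 4.4, and Theorem 4.2 applies. ∎

For example, suppose that the mean states stay at the origin while the leader is idle, and that the leader wants to move the average to a target. The graphon, the weight and all the followers' coefficients may then be unknown.

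### 6.2 A formation model

We take the scalar formation model of [6, Section 7], with $w\equiv1$ and without the term in $M$ in the leader's drift:
$$dX^u=(a_fX^u+b_f\alpha^u)\,dt+\sigma_f\,dW^u,\qquad dX^l=(a_lX^l+b_l\beta)\,dt+\sigma_l\,dW^l,$$
$$J^u=\frac12\mathbb E\Big[\int_0^T\big(q|X^u+\varrho GX^u-\kappa X^l|^2+r|\alpha^u|^2\big)dt+g|X^u_T+\varrho GX^u_T-\kappa X^l_T|^2\Big].$$
The constants are known and satisfy $q,r>0$, $g\ge0$, $b_fb_l\kappa\ne0$ and $0<|\varrho|<1$. The leader's cost is known and convex as in Assumption 4.5. The graphon $G$ is symmetric and unknown.

Let $\mu_G$ be the spectral measure of $G$ at the constant function $1$. It is a probability measure on $[-1,1]$. Its atoms are the eigenvalues whose eigenspaces are not orthogonal to the constants.

**Proposition 6.2.** For every horizon $T$ the following hold.

(1) If all followers have the same known initial state, then for every $\sigma_l$ and every $\eta>0$, one strategy is $\eta$-optimal on all graphons.

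(2) Let $\sigma_l=0$. A $(T',\varepsilon)$-quiet action exists for all $T'\in(0,T)$ and $\varepsilon>0$ if and only if $\mu_G$ has infinite support.

(3) Let $\sigma_l=0$, and let $\mathcal P$ be a weakly compact set of probability measures on $[-1,1]$ with infinite support. For every $\eta>0$ there is a weak neighbourhood of $\mathcal P$ and a strategy that is $\eta$-optimal whenever $\mu_G$ lies in this neighbourhood, whatever the followers' initial states bounded by $K_0$.

*Proof.* Put $c=b_f^2/r$. For a spectral value $\lambda$, let $\nu=1+\varrho\lambda>0$ and $\omega^2=a_f^2+cq\nu$. In this spectral component, the homogeneous equilibrium equations are
$$\dot m=a_fm-cp,\qquad\dot p=-a_fp-q\nu m,\qquad p_T=g\nu m_T.\tag{6.1}$$
They come from a standard LQ problem with nonnegative weights, so their Riccati solution is bounded uniformly in $\lambda$. The block of $\Pi$ acting on $X^l$ solves a linear equation. Thus all these models lie in $\mathfrak M_0$, after enlarging $K_0$ if necessary.

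Let $\Phi_\lambda>0$ be the solution $m$ of (6.1) with $m_0=1$. Then $\ddot\Phi_\lambda=\omega^2\Phi_\lambda$, and
$$\Phi_\lambda(t)=\frac{\mathcal D(T-t)}{\mathcal D(T)},\qquad\mathcal D(v)=\cosh\omega v+\frac{cg\nu-a_f}\omega\sinh\omega v.$$
Variation of constants gives $k(0,s)=\int k_\lambda(s)\,\mu_G(d\lambda)$, where
$$k_\lambda(s)=c\kappa b_l\Big[q\int_s^T\Phi_\lambda(v)e^{a_l(v-s)}dv+g\Phi_\lambda(T)e^{a_l(T-s)}\Big],\qquad(\partial_s+a_l)k_\lambda=-c\kappa b_lq\,\Phi_\lambda.\tag{6.2}$$
The $X^l$-component of $\mathcal R^\gamma$ vanishes, and its $M$-component is
$$\int R_\lambda(s,t)\langle k_\lambda,\gamma\rangle\,\mu_G(d\lambda),\qquad R_\lambda(s,t)=\frac{\sinh\omega(t-s)}{\omega\,\Phi_\lambda(s)}.\tag{6.3}$$

*Proof of (1).* By (6.2), $|k(0,s)|\ge(T-s)/K$, so Assumption 4.3 holds. The free motion and the response are $\mu_G$-integrals of norm-continuous functions of $\lambda$. Hence they, and $\beta^*$, depend continuously on $\mu_G$ in the weak topology.

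The response determines $\ell(\gamma)$, which is the initial velocity produced by $\gamma$. By (6.2) it determines $\int\Phi_\lambda(s)\,\mu_G(d\lambda)$. The even derivatives at $s=0$ are the moments of $\omega^2$, and these determine $\mu_G$. The argument applies to every probability measure on $[-1,1]$, so weak compactness gives Assumption 4.4. Apply Theorem 4.2.

*Proof of (2).* If the support is finite, the functions $\mathcal R^\gamma$ form a finite-dimensional space. On it, $\ell(\gamma)=\partial_t\mathcal R^\gamma(0,0)$ is a linear functional and hence bounded by a multiple of $\sup|\mathcal R^\gamma|$. So there is no quiet action for small $\varepsilon$.

Now let the support be infinite, and suppose that there is no $(T',\varepsilon)$-quiet action. Then $|\ell(\gamma)|\le\varepsilon^{-1}\sup|\mathcal R^\gamma|$ for all $\gamma$. By the Hahn-Banach and Riesz theorems, $\ell(\gamma)=\int\mathcal R^\gamma d\pi$ for a finite signed measure $\pi$ on $\{0\le s\le t\le T'\}$.

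Put $\mathcal H(\lambda)=1-\int R_\lambda\,d\pi$. By (6.2) and (6.3),
$$\int\Phi_\lambda(s)\mathcal H(\lambda)\,\mu_G(d\lambda)=0\qquad\text{for }s\in[T',T].$$
Taking even derivatives at $s=T$ shows that all moments of $\Phi_\lambda(T)\mathcal H(\lambda)\mu_G(d\lambda)$ vanish. So $\mathcal H=0$ on the support of $\mu_G$.

Let $\nu$ be complex. If $\mathcal D(T-s)=0$, then (6.1) has a nonzero solution with $m_s=0$. Integrating the derivative of $p\bar m$ gives
$$g\nu|m_T|^2+\int_s^T\big(c|p|^2+q\nu|m|^2\big)dt=0,$$
which forces $\nu\le0$. Thus $\mathcal H$ is analytic in $\nu\in\mathbb C\setminus(-\infty,0]$. Its zeros accumulate in this domain, so $\mathcal H\equiv0$.

Finally take $\omega=1+iy$ with $y\to\infty$. For $v\in[T-T',T]$, both $|\sinh\omega v|$ and $|\cosh\omega v|$ lie in $[\sinh v,\cosh v]$. The coefficient $(cg\nu-a_f)/\omega$ tends to infinity if $g>0$ and to zero if $g=0$. In both cases $1/\Phi_\lambda(s)$ stays bounded on $[0,T']$. Hence $R_\lambda\to0$ uniformly and $\mathcal H\to1$, a contradiction.

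*Proof of (3).* The proof of (2) applies to every measure in $\mathcal P$. For fixed $\gamma$, both $\ell(\gamma)$ and $\sup|\mathcal R^\gamma|$ are weakly continuous in the measure. Take $T',\varepsilon$ from Theorem 4.3. A finite cover of $\mathcal P$ gives a neighbourhood on which $(T',\varepsilon)$-quiet actions exist with a common bound $\bar K$. ∎

For instance, $G(u,v)=\min(u,v)$ has the eigenfunctions $\sin((j-\frac12)\pi u)$, none of which has mean zero. The moments of $\mu_G$ are path densities, so they are continuous in the cut distance. Part (3) and Theorem 5.1 therefore apply to all large graphs that are close enough to this graphon.

## 7 Counterexamples

### 7.1 The role of foresight

Let $T=2$ and $w\equiv1$, with zero initial states. Consider
$$dX^u=\big(\alpha^u+\beta+(t-1)^+GX^u\big)dt+dW^u,\qquad dX^l=\beta\,dt,$$
$$J^u=\mathbb E\Big[\frac12\int_0^2|\alpha^u|^2dt-\kappa X^u_2X^l_2\Big],\qquad J^l=\frac12\mathbb E\Big[\int_0^2\beta^2dt+(M_2-1)^2\Big].$$
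The best response is $\alpha^u_t=\kappa\,\mathbb E_tX^l_2$, so $k\equiv\kappa$. For any fixed control, nothing observed during $[0,1]$ depends on $G$.

**Proposition 7.1.** If $\kappa\neq0$, then for every $\eta>0$ one strategy is $\eta$-optimal on all graphons. If $\kappa=0$, every strategy loses at least a fixed positive amount on one of the graphons $G\equiv0$ and $G\equiv1$.

*Proof.* The first assertion follows from Proposition 6.1.

Let $\kappa=0$. On $[0,1]$ the equilibrium equation is causal and does not involve $G$. So the leader's control there is the same in both models. The optimal controls on $[0,1]$ are the constants $1/3$ and
$$\frac{e^{1/2}}{1+e+\int_0^1e^{1-s^2}ds}<0.31.$$
Since $J^l(\beta)-V\ge\frac12\|\beta-\beta^*\|^2$, the second assertion follows. ∎

### 7.2 Foresight alone is not sufficient

Let $T=1$, $w\equiv1$, and $G\equiv\theta$ with $\theta\in\{0,1\}$. Give each follower a second state coordinate that is constantly $1$, so that its graphon aggregate is $\theta$. The other states start from zero and satisfy
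$$dX^u=\alpha^u\,dt+dW^u,\qquad dX^l=\beta\,dt.$$
The costs are
$$J^u=\mathbb E\Big[\frac12\int_0^1|\alpha^u|^2dt-X^u_1(\theta+X^l_1)\Big],\qquad J^l=\frac12\mathbb E\Big[\int_0^1\beta^2dt+3(X^l_1-2M^1_1)^2\Big].$$
Then $\dot M^1_t=\theta+\mathbb E_tX^l_1$. Assumptions 4.3 and 4.5 hold, and the observed path determines $\theta$ at the end of the game. However, the two models have the same response. There are also no $(T',\varepsilon)$-quiet actions for $\varepsilon<T'$, because $|\mathcal R^\gamma(s,t)|=(t-s)|\ell(\gamma)|$.

**Theorem 7.1.** For every strategy that does not depend on $W^l$, there are $\theta\in\{0,1\}$, an admissible filtration, and an equilibrium in which $J^l\ge V+1/8$.

*Proof.* Let $\xi_1,\dots,\xi_n$ be the coins, tossed at times $t_1<\dots<t_n$, with simultaneous coins merged. Put $t_0=0$ and $t_{n+1}=1$. Feed the strategy a path $M^1$ with slope $y_j$ on $[t_j,t_{j+1})$. The resulting $X^l_1=F(y,\xi)$ is bounded and continuous in $y$, and $F$ does not depend on $\theta$. Every martingale $(y_j)$ with $y_n=\theta+F(y,\xi)$ defines an equilibrium.

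We construct, backward in $j$, bounded functions $\underline g_j\le\overline g_j$ of $(y_0,\dots,y_j,\xi_1,\dots,\xi_j)$. The first will be lower semicontinuous and nondecreasing in $\theta$, and the second upper semicontinuous. Start with $\underline g_n=\overline g_n=\theta+F$. Given the functions at stage $j$, set
$$S_j=\{y_j:\underline g_j\le y_j\le\overline g_j\}.$$

Let $y^*=\inf\{y_j:\underline g_j\le y_j\}$. Lower semicontinuity gives $\underline g_j\le y^*$ at $y^*$. To the left of $y^*$ we have $\overline g_j>y_j$, so upper semicontinuity gives $\overline g_j\ge y^*$ at $y^*$. Thus $S_j$ is nonempty, and $\min S_j=y^*$ is nondecreasing in $\theta$.

The correspondence $S_j$ is bounded and has a closed graph. Its minimum is therefore lower semicontinuous and its maximum upper semicontinuous. Define $\underline g_{j-1}$ and $\overline g_{j-1}$ by averaging $\min S_j$ and $\max S_j$ over $\xi_j$.

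Now go forward from $y_0^\theta=\min S_0$. Given $y_j\in S_j$, write $y_j=p\,\underline g_j+(1-p)\,\overline g_j$ with $p\in[0,1]$. At time $t_{j+1}$, use an independent public random variable to choose $y_{j+1}=\min S_{j+1}$ with probability $p$, and $y_{j+1}=\max S_{j+1}$ otherwise. This is a martingale with the required terminal value. We obtain an equilibrium in each model, and $y_0^1\ge y_0^0$.

Put $x=\mathbb EX^l_1=y_0^\theta-\theta$. By Jensen's inequality,
$$J^l\ge\tfrac12x^2+\tfrac32(x+2\theta)^2=\tfrac32\theta^2+2\big(y_0^\theta+\theta/2\big)^2.$$
The constant control $-3\theta/2$ shows that $V=3\theta^2/2$. Since $y_0^1\ge y_0^0$, at least one of $|y_0^0|$ and $|y_0^1+1/2|$ is at least $1/4$. ∎

## 8 Conclusion

This paper considered a leader who must commit, for a single play, without knowing the network or the followers. Under the conditions of Theorem 4.2 or Theorem 4.3, the leader can extract what it needs from the followers' expectations during an arbitrarily short initial phase. The resulting equilibrium is unique, and its cost is arbitrarily close to the informed Stackelberg value. The guarantee passes to all sufficiently accurate open-loop equilibria of large finite networks.

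The response and the free motion play different roles. Foresight suffices to use the response, while Theorem 7.1 shows that it need not suffice for the free motion. Quiet actions remove this obstruction. In the formation model they exist at every accuracy exactly when $\mu_G$ has infinite support, which excludes the eigenfunction case of [6].

Several questions remain open. The constants in Theorem 5.1 deteriorate as $\eta$ decreases, and the best rate in $N$ is unknown. We do not know whether Theorem 4.3 extends to a leader with noisy dynamics, or whether unbounded strategies can avoid Theorem 7.1.
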